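# Exactly Uniform Time Oblivious Sampling for Automata, Grammars and Decomposable Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling algorithm is *time oblivious* if its running time is independent of its output. Ben Dov, David, Naor and Tzalik introduced this notion and gave an efficient time oblivious sampler for the satisfying assignments of a DNF formula. For richer descriptions, the known randomized counting algorithms give samplers that are exact only when certain estimates are accurate, which the algorithm does not verify.

We remove this condition. (1) Given any context-free grammar or nondeterministic automaton with a length in unary, or any DNNF circuit, we sample an *exactly* uniform accepted word in a time oblivious way, using fair coins and expected polynomial time. Equivalently, we give an exactly uniform generator that runs in worst-case polynomial time and reports failure with probability at most $1/2$. There is no bound on ambiguity and no unproved assumption. (2) This follows from a general conversion of importance samplers into time oblivious samplers. It applies to sets built by unions, products and dense restrictions, provided that solutions can be efficiently "planted" into the importance samplers. (3) Among inputs of bounded size, the running time can also be made independent of the input up to a factor exponentially close to 1. This gives exact, time oblivious, pure differentially private exponential mechanisms for bounded additive scores over context-free ranges.

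**Keywords and phrases** Timing attacks, uniform generation, context-free languages, DNNF, differential privacy

## 1 Introduction

A sampling algorithm releases two things: the sample, and the moment at which it is ready. When the sample is a secret, such as a password drawn subject to a policy, the second may betray the first. Ben Dov, David, Naor and Tzalik [5] call a sampler *time oblivious* when the two are independent. They proved that fair coins allow this exactly for the distributions with finite support and rational probabilities, and they found the optimal algorithm for an explicitly listed distribution.

Succinctly described distributions are harder. The authors of [5] treated the satisfying assignments of a DNF formula. They then asked (their Question 1) whether a Markov chain sampler can be efficiently made time oblivious with no change to its distribution. The difficulty is shared by most randomized methods for approximate counting. If some event of exponentially small probability biases the fast executions, then the bias must be repaired by other *fast* executions.

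In this work we show how to make this repair for a general class of importance samplers. As a result, time oblivious sampling extends from DNF formulas to all nondeterministic automata, all context-free grammars and all circuits in decomposable negation normal form (DNNF) [8].

### 1.1 A Short History of Sampling from Ambiguous Descriptions

The words of an unambiguous grammar can be counted by dynamic programming, and hence sampled [12]. Under an ambiguous description a word may have many derivations. Karp and Luby [15] dealt with this for DNF by rejection, and the same idea works whenever the ambiguity is polynomial [6]. Automata and grammars can be exponentially ambiguous. For over twenty years the best general sampler was the almost uniform, quasi-polynomial algorithm of Gore et al. [11].

Arenas, Croquevielle, Jayaram and Riveros gave a fully polynomial randomized approximation scheme (FPRAS) for automata [2], and then for tree automata [3]. The sampler of [2] is a *preprocessing* Las Vegas generator. It is exactly uniform provided that a randomized preprocessing phase succeeded, an event that is likely but is not verified. Meel and de Colnet [18] obtained an FPRAS for all context-free grammars and DNNF circuits, which implies almost uniform sampling. To our knowledge, an exactly uniform generator with worst-case polynomial time and no such proviso was not known even for automata.

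### 1.2 Techniques for Exactness

Jerrum, Valiant and Vazirani [14] defined a *uniform generator* as a polynomial time algorithm that may report failure, but outputs all solutions with the same probability. Efficient time oblivious uniform sampling is equivalent to this (Lemma 2.2), and is closely related to Fill's interruptible sampling [9].

For self-reducible problems, [14] derives a uniform generator from a *deterministic* approximate counter. A randomized counter gives only an almost uniform generator. We know of no deterministic polynomial time approximation scheme for automata or grammars.

Göbel, Liu, Manurangsi and Pappik [10] showed that, under mild conditions, an almost uniform sampler can be made exact in *expected* polynomial time. Their correction is a rarely used branch that takes exponential time, so the running time may carry information about the output. They leave open whether the stronger requirement of [14] can be met.

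### 1.3 Our Contributions and Technical Overview

Our main result is proved in Section 3.

▶ **Theorem 3.1.** *Let $S\neq\emptyset$ be the set of words of length $\ell\ge1$ of a given context-free grammar or nondeterministic automaton, with $\ell$ in unary, or the set of satisfying assignments of a given DNNF circuit. The uniform distribution on $S$ has a generator that uses fair coins and runs in worst-case polynomial time. Hence it has a time oblivious sampler with expected polynomial time. The same holds for the distribution proportional to $\prod_i\lambda(i,y_i)$ on $S$, for positive integer weights $\lambda$ given in binary.*

It follows from a general conversion, proved in Section 2. A *weighted sampler* for $S$ outputs a pair $(Y,W)$ with $\mathbb E[W\cdot\mathbf 1_{Y=y}]=1$ for every $y\in S$. It is *plantable* if reweighting its law by $W$, repeatedly, can be simulated by inserting solutions into its execution. A *ladder* is a sequence of sets built by unions, products and dense restrictions. The parameter $\Lambda$ bounds the losses in planting and in restriction.

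▶ **Theorem 2.5 (informal).** *If every set in a ladder has an efficient plantable weighted sampler, and $\Lambda$ is polynomial, then the uniform distribution on the last set has an efficient time oblivious sampler.*

A weighted sampler defines a Metropolis chain: propose a fresh pair $(Y',W')$ and accept it with probability $\min(1,W'/W)$. At stationarity $Y$ is uniform [1]. Theorem 2.5 therefore answers Question 1 of [5] for these chains, under its hypotheses. We do not answer that question for arbitrary chains.

**The conversion.** Choose a threshold $\theta$, and accept $Y$ with probability $W/\theta$ if $W\le\theta$. This would be exact, except that it loses the executions with $W>\theta$. A bound on the $k$-th moment of $W$ shows that they are rare. To put them back we need more: we must *sample* them, with their probabilities magnified by a known factor.

Planting does this, because an execution containing $k$ planted uniform solutions has its probability multiplied by a factor proportional to $W^k$. This looks circular, since uniform solutions are what we are trying to produce. We obtain them from the lower sets of the ladder, whose samplers have the same defect. A telescoping identity arranges that each term contains at most *one* lower defect. The recursion is then a path, and its worst-case cost is polynomial.

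The thresholds are random and are never verified. The output is exactly uniform on average over them, including the occasions on which they are badly wrong.

**The weighted sampler.** For circuits we use a particle filter. Reusing dependent samples, choosing canonical derivations, and controlling overlaps by exchanging subtrees are ideas of Meel and de Colnet [18]. Particle filters on trees appear in [16]. Pinning one lineage is the conditional sampling step of [1], and expansions of the second moment over shared ancestry appear in [7]. Our contribution here is an exact and efficiently samplable version of such an expansion for high moments. The proof does not use an FPRAS as a subroutine.

In Section 4 we show that our samplers can nearly hide their input as well, and apply this to differential privacy.

## 2 Time Oblivious Sampling from Weighted Samples

### 2.1 Preliminaries, Notation and Definitions

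In [5] time is measured in random bits. Since efficiency is our concern, we let the running time $\mathcal T$ record both the number of fair bits read and the number of steps taken.

▶ **Definition 2.1.** *An algorithm is a **time oblivious sampler** for $\mathcal D$ if its output has distribution $\mathcal D$ and is independent of $\mathcal T$. A **generator** for $\mathcal D$ outputs $\bot$ with probability at most $1/2$, and conditioned on not doing so has output distribution $\mathcal D$. Both use only fair coins.*

Fair coins cannot efficiently simulate dice of arbitrary secret sizes without leakage [5, Lemma A.3]. We therefore restrict the random choices in our procedures. Call an integer *smooth* if its prime factors are bounded by a fixed polynomial in the input size. A *procedure* may choose from an explicit list of rational probabilities with smooth denominators. A nonnegative measure $\mu$ is *samplable* if some procedure outputs each $x$ with probability exactly $\mu(x)$, and outputs $\bot$ otherwise. All time bounds for procedures are worst-case.

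▶ **Lemma 2.2.** *If $c\cdot\mathcal D$ is samplable in polynomial time for some $c\ge1/\mathrm{poly}$, then $\mathcal D$ has a polynomial time generator. Moreover, $\mathcal D$ has a polynomial time generator if and only if it has a time oblivious sampler with expected polynomial time.*

**Proof.** See Appendix A. ◀

For $\varepsilon$ a power of two, call $\mu$ *$\varepsilon$-small* if $\mu/\varepsilon$ is samplable. This says that the mass of $\mu$ is at most $\varepsilon$, and also that $\mu$ can be sampled after magnification. We use three rules.

- **(R1)** An $\varepsilon$-small measure stays $\varepsilon$-small when multiplied by an efficiently computable function with values in $[0,1]$ and smooth denominators. We accept the sample with that probability.
- **(R2)** It stays $\varepsilon$-small when its sample is passed to a further procedure.
- **(R3)** If $\mu_i$ is $\varepsilon_i$-small and $\sum_i\varepsilon_i\le\varepsilon$, then $\sum_i\mu_i$ is $\varepsilon$-small. We choose $i$ with probability $\varepsilon_i/\varepsilon$ and run *only* the $i$-th procedure.

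Throughout, $\Lambda\ge1$ is a power of two, given in unary.

▶ **Definition 2.3.** *A **ladder** with loss $\Lambda$ is a sequence of gates $1,\dots,m$. Gate $q$ has a nonempty set of variables $V_q\subseteq[n]$ and a nonempty set $S_q\subseteq\{0,1\}^{V_q}$. It has one of the following types, where $a,b<q$ are distinct.*

1. *Leaf: $S_q$ consists of one given assignment.*
2. *Union: $V_q=V_a=V_b$ and $S_q=S_a\cup S_b$.*
3. *Product: $V_q$ is the disjoint union of $V_a$ and $V_b$, and $S_q=S_a\times S_b$.*
4. *Filter: $V_q=V_a$, the set $S_q$ consists of the elements of $S_a$ accepted by a given Boolean circuit, and $|S_q|\ge|S_a|/\Lambda$.*

Membership in each $S_q$ can be tested by evaluating the gates. For a union gate and $y\in S_q$, let $c(q,y)=a$ if $y\in S_a$, and $c(q,y)=b$ otherwise.

▶ **Definition 2.4.** *A **weighted sampler** for $S$ is a samplable probability distribution $P$ on pairs $(Y,W)$ with the following properties. Either $W=0$, or $Y\in S$ and $W$ is a ratio of positive smooth integers. For every $y\in S$ we have $\mathbb E[W\cdot\mathbf 1_{Y=y}]=1$.*

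*It is **$k$-plantable** with loss $\Lambda$ if there are samplable measures $P_{\bar y}$, indexed by sequences $\bar y\in S^j$ with $0\le j\le k$, such that $P_\emptyset=P$ and, for $j<k$,*

$$W\cdot P_{\bar y}=\Lambda\sum_{z\in S}P_{\bar y z}.\tag{1}$$

*Here $W\cdot P_{\bar y}$ denotes the measure $(Y,W)\mapsto W\,P_{\bar y}(Y,W)$.*

▶ **Theorem 2.5.** *Consider a family of ladders with loss $\Lambda$. Suppose that for every gate $q$ and every $k$, the set $S_q$ has a $k$-plantable weighted sampler $P^q$ with loss $\Lambda$. Suppose that one procedure, given the ladder, $q$, $k$ and $\bar y$, samples $P^q_{\bar y}$ in time polynomial in the size of the ladder, $\Lambda$ and $k$. Then the uniform distribution on $S_m$ has a generator with time polynomial in the size of the ladder and $\Lambda$.*

For the proof we fix

$$H=(16\Lambda)^{mn},\qquad M=8\Lambda H,\qquad k=m\log_2M,\qquad N=128\Lambda^2k.$$

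Both $k$ and $N$ are polynomially bounded.

### 2.2 Clipping the Weights

Each gate will receive a threshold $\theta_q\ge1$, which is a power of two. The *clipped sampler* $A_q$ draws $(Y,W)$ from $P^q$. If $W\le\theta_q$ it outputs $Y$ with probability $W/\theta_q$. In all other cases it fails. Thus, for $y\in S_q$,

$$\theta_qA_q(y)+E_q(y)=1,\qquad\text{where }E_q(y)=\mathbb E\big[W\cdot\mathbf 1_{W>\theta_q}\cdot\mathbf 1_{Y=y}\big].\tag{2}$$

Given the earlier thresholds, we also define a *pilot sampler* $L_q$ and a number $\varphi_q\ge 1$. By (2) they satisfy

$$\varphi_qL_q(y)+F_q(y)=1\qquad\text{for all }y\in S_q,\tag{3}$$

with the nonnegative defect $F_q$ listed below.

- **Leaf.** Let $\varphi_q=1$ and output the only element. Here $F_q=0$.
- **Union.** Let $\varphi_q=2\max(\theta_a,\theta_b)$. Choose $c\in\{a,b\}$ with probability $\theta_c/\varphi_q$, failing with the remaining probability. Run $A_c$ and keep its output $y$ if $c=c(q,y)$. Here $F_q(y)=E_{c(q,y)}(y)$.
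- **Product.** Let $\varphi_q=\theta_a\theta_b$. Run $A_a$ and $A_b$ independently, and output the pair if both succeed. Here $F_q(y,y')=E_a(y)+\theta_aA_a(y)E_b(y')$.
- **Filter.** Let $\varphi_q=\theta_a$. Run $A_a$ and keep its output if it lies in $S_q$. Here $F_q(y)=E_a(y)$.

These definitions involve no recursion: $L_q$ makes at most two calls to the given weighted samplers.

**Algorithm 1** Thresholds.

> For $q=1,\dots,m$:
> 1. Run $L_q$ independently $N$ times, and let $s$ be the number of successes.
> 2. Set $\beta=(s+k)/N$.
> 3. Let $\theta_q$ be the least power of two that is at least $\max(1,\,2\Lambda\varphi_q\beta)$.

Write $\Theta_q=(\theta_1,\dots,\theta_q)$, and let $\nu_q$ be its law.

▷ **Claim 2.6.** Always $\theta_q\le H$ for all $q$. With probability at least $1/2$ we have $\theta_m\le8\Lambda|S_m|$.

**Proof.** Since $\beta\le2$, we have $\theta_q\le8\Lambda\varphi_q$. Induction over the four gate types gives $\theta_q\le(16\Lambda)^{q|V_q|}\le H$.

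For the second part, suppose that $\theta_c\le8\Lambda|S_c|$ for all $c<q$. Then $\varphi_q\le64\Lambda^2|S_q|$ for every gate type. So $p=|S_q|/\varphi_q$ satisfies $Np\ge2k$.

By (3), $L_q$ succeeds with probability at most $p$. The mean and variance of $s$ are therefore at most $Np$, and Chebyshev's inequality gives

$$\mathbb P\big[s>\tfrac32Np\big]\le\frac4{Np}\le\frac2k.$$

Outside this event $\beta\le2p$, and so $\theta_q\le8\Lambda|S_q|$. The probability that this fails at some gate is at most $2m/k\le1/2$. ◁

### 2.3 Sampling the Missing Mass

We will plant up to $k$ outputs of $L_q$. Asking for $k$ consecutive successes would lose an exponential factor. The next lemma avoids this loss by generating the planted solutions together with the count $s$.

▶ **Lemma 2.7.** *Fix $\Theta_{q-1}$ and $0\le j\le k$. Let $\pi(s)$ be the law of $s$ in round $q$ of Algorithm 1, and write $L(\bar y)=\prod_{i=1}^jL_q(y_i)$. The measure*

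$$(s,\bar y)\mapsto\pi(s)\,\beta^{-j}L(\bar y),\qquad\beta=(s+k)/N,$$

*is samplable in polynomial time.*

**Proof.** Let $\alpha$ be the success probability of $L_q$, so that $\pi(s)=\binom Ns\alpha^s(1-\alpha)^{N-s}$. Run $L_q$ exactly $N+j$ times, and fail if there are fewer than $j$ successes. Otherwise let $s+j$ be their number, and let $\bar y$ be the first $j$ successful outputs. This produces $(s,\bar y)$ with probability

$$\binom{N+j}{s+j}\alpha^s(1-\alpha)^{N-s}L(\bar y).$$

Accept with probability

$$\beta^{-j}\binom Ns\Big/\binom{N+j}{s+j}=\prod_{i=1}^j\frac{s+i}{s+k}\cdot\frac N{N+i}.$$

This number is at most 1 and has a smooth denominator. ◀

The mass lost by clipping, taken jointly with the thresholds, is the measure

$$e_q(\Theta_q,y)=\nu_q(\Theta_q)\,E_q(y).$$

The following lemma is the main step of the conversion.

▶ **Lemma 2.8.** *The measure $e_q$ is $\varepsilon_q$-small, where $\varepsilon_q=2^{-k}M^q$. Its procedure runs in time $q\cdot t_0$, for a polynomial $t_0$ that does not depend on $q$.*

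**Proof.** We use induction on $q$. The procedure for $e_q$ will do polynomial work and make at most one call to the procedure for some $e_c$ with $c<q$. This gives the time bound.

*Step 1: the defect of the pilot sampler.* We claim that the measure

$$f_q(\Theta_{q-1},z)=\nu_{q-1}(\Theta_{q-1})\,F_q(z)$$

is $2H\varepsilon_{q-1}$-small.

For $c<q$, take a sample $(\Theta_c,y)$ from the procedure for $e_c$, and continue Algorithm 1 from $\Theta_c$ up to $\Theta_{q-1}$. Since $E_c$ depends only on $\theta_c$, this shows that $\nu_{q-1}E_c$ is $\varepsilon_{q-1}$-small. The claim for unions and filters now follows from (R1) and (R3). For leaves it is trivial.

For a product there are two terms. For $E_a(y)$, we append a uniform $y'\in\{0,1\}^{V_b}$ and keep it if $y'\in S_b$. This costs a factor $2^{|V_b|}\le H$. For $\theta_aA_a(y)E_b(y')$, we draw $y$ from $A_a$ and accept with probability $\theta_a/H$, which costs a factor $H$. Rule (R3) adds the two terms. In every case at most one recursive call is made.

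*Step 2: a telescoping identity.* Fix $\Theta_{q-1}$, and drop the index $q$ from $P$, $S$, $F$ and $\varphi$. Define measures on pairs $(Y,W)$ by

$$U_j=\sum_{\bar y\in S^j}L(\bar y)P_{\bar y}\quad(j\le k),\qquad U'_j=\sum_{\bar y\in S^j}\sum_{z\in S}L(\bar y)F(z)P_{\bar yz}\quad(j<k).$$

Multiply the summand for $z$ in (1) by $1=\varphi L_q(z)+F(z)$, and sum over $\bar y$ with weights $L(\bar y)$. This gives

$$W\cdot U_j=\Lambda\varphi\,U_{j+1}+\Lambda\,U'_j.$$

Start from $U_0=P$ and iterate. On outcomes with $W>0$ we obtain

$$W\cdot P=\Lambda\varphi\Big(\frac{\Lambda\varphi}W\Big)^{k-1}U_k+\Lambda\sum_{j=0}^{k-1}\Big(\frac{\Lambda\varphi}W\Big)^jU'_j.$$

Now fix $s$ as well, which determines $\beta$ and $\theta_q$. Put $\rho=2\Lambda\varphi\beta$, so that $\rho\le\theta_q\le H$. Put $r_j=(\rho/W)^j$ if $W>\theta_q$, and $r_j=0$ otherwise. Then $r_j\in[0,1]$, its denominator is smooth, and

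$$\mathbf 1_{W>\theta_q}\,W\cdot P=2^{-k}\rho\;r_{k-1}\,\beta^{-k}U_k+\Lambda\sum_{j=0}^{k-1}2^{-j}\,r_j\,\beta^{-j}U'_j.\tag{4}$$

*Step 3: sampling the terms.* Multiply (4) by $\nu_{q-1}(\Theta_{q-1})\pi(s)$, and take the image under $(\Theta_{q-1},s,Y,W)\mapsto(\Theta_q,Y)$. The left side becomes $e_q$.

For the first term on the right, draw $\Theta_{q-1}$ by Algorithm 1. Draw $(s,\bar y)$ by Lemma 2.7 with $j=k$, and draw $(Y,W)$ from $P_{\bar y}$. Accept with probability $r_{k-1}\rho/H$. This shows that the term is $2^{-k}H$-small, with no recursive call.

For the $j$-th term of the sum, draw $(\Theta_{q-1},z)$ by Step 1. Draw $(s,\bar y)$ by Lemma 2.7, and draw $(Y,W)$ from $P_{\bar yz}$. Accept with probability $r_j$. This shows that the term is $(\Lambda2^{-j}\cdot2H\varepsilon_{q-1})$-small, with at most one recursive call.

These bounds add up to at most

$$2^{-k}H+4\Lambda H\varepsilon_{q-1}\le\varepsilon_q/2+\varepsilon_q/2.$$

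Rule (R3), which runs only one of the terms, completes the induction. ◀

**Proof of Theorem 2.5.** We have $\varepsilon_m=1$, so $e_m$ is samplable in polynomial time. Consider the following procedure.

**Algorithm 2** Generate.

> Toss a fair coin.
> - On heads, run Algorithm 1 and then $A_m$.
> - On tails, draw $(\Theta_m,y)$ from $e_m$, and output $y$ with probability $1/\theta_m$.
>
> If any step fails, output $\bot$.

By (2), each $y\in S_m$ is output with probability

$$\frac12\sum_{\Theta_m}\nu_m(\Theta_m)\Big(A_m(y)+\frac{E_m(y)}{\theta_m}\Big)=\frac12\,\mathbb E\Big[\frac1{\theta_m}\Big].$$

This does not depend on $y$. By Claim 2.6 the total success probability is at least $1/(32\Lambda)$. Lemma 2.2 now gives the generator. ◀

## 3 Automata, Grammars and Decomposable Circuits

A DNNF circuit is a circuit of $\vee$ and $\wedge$ gates over literals, in which the inputs of each $\wedge$ gate mention disjoint sets of variables. A DNF formula is a special case.

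▶ **Theorem 3.1.** *Let $S\neq\emptyset$ be the set of words of length $\ell\ge1$ of a given context-free grammar or nondeterministic automaton, with $\ell$ in unary, or the set of satisfying assignments of a given DNNF circuit. The uniform distribution on $S$ has a generator that uses fair coins and runs in worst-case polynomial time. Hence it has a time oblivious sampler with expected polynomial time. The same holds for the distribution proportional to $\prod_i\lambda(i,y_i)$ on $S$, for positive integer weights $\lambda$ given in binary.*

Standard constructions reduce all these cases to one.

▷ **Claim 3.2.** In each case of Theorem 3.1, one can construct in polynomial time a ladder without filter gates, and a polynomial time map that takes the uniform distribution on $S_m$ to the required distribution.

**Proof.** See Appendix A. ◁

The remainder of this section proves the following.

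▶ **Lemma 3.3.** *In a ladder without filter gates, every $S_q$ has a $k$-plantable weighted sampler with loss $2$. One procedure samples all the measures $P^q_{\bar y}$, in time polynomial in $m$, $n$ and $k$.*

### 3.1 A Particle Filter

Let $K$ be the least power of two with $K\ge4km$. Each gate $u$ has $K$ *slots* $(u,1),\dots,(u,K)$. We fill a table $X$ with entries $X(u,i)\in S_u\cup\{\bot\}$.

**Algorithm 3** Particle filter for gate $q$.

> For $u=1,\dots,q$:
> 1. Define a measure $\Gamma_u^-$ on $S_u$. For a leaf, $\Gamma_u^-(y)=1$. For a union, $\Gamma_u^-(y)=\Gamma_{c(u,y)}(y)$. For a product, $\Gamma_u^-(y,y')=\Gamma_a(y)\Gamma_b(y')$.
> 2. Let $w_u$ be the least number $2^h$, $h\in\mathbb Z$, that is at least $\sum_y\Gamma_u^-(y)$. If this sum is zero, let $w_u=0$.
> 3. Fill the slots of $u$ independently. Each receives $y$ with probability $\Gamma_u^-(y)/w_u$, and $\bot$ otherwise. If $w_u=0$, all receive $\bot$.
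> 4. Set $\Gamma_u(y)=\frac{w_u}K\,|\{i:X(u,i)=y\}|$.
>
> Output $W=\sum_y\Gamma_q(y)$. If $W>0$, let $Y$ be the entry of a uniformly chosen slot of $q$ among those not holding $\bot$. Otherwise let $Y=\bot$.

A *pinning* $\sigma$ assigns to some slots $(u,i)$ values in $S_u$. The other slots are *free*. Let $Q_\sigma$ be the law of $X$ when each pinned slot is given its prescribed value in Step 3, and the rest of the algorithm is unchanged.

Under any pinning, Algorithm 3 is a polynomial time procedure. Indeed, $\Gamma_u^-$ has at most $K^2$ points in its support, and each of its nonzero values is a power of two times an integer at most $K^2$. Induction gives $|\log_2w_u|\le2u|V_u|\log_2K$ whenever $w_u\neq0$. Also, $W$ is a power of two times an integer at most $K$, as Definition 2.4 requires.

Rounding $w_u$ to a power of two keeps the denominators smooth. To account for this rounding, we choose numbers $g_u(y)\in[0,1]$, depending on $X$, such that

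$$w_u=2\sum_{y\in S_u}g_u(y)\,\Gamma_u^-(y).\tag{5}$$

To do so, scan the support of $\Gamma_u^-$ in lexicographic order and collect mass until it totals $w_u/2$, using a fraction of the last point if necessary. Set $g_u(y)$ to the fraction of $y$ collected, and to zero for all other $y$. These numbers are efficiently computable and have smooth denominators.

### 3.2 Planting a Solution

We regard $w_u$, $\Gamma_u$, $\Gamma_u^-$ and $g_u$ as functions of $X$. The identities below hold at every table $X$.

The probability $Q_\sigma(X)$ is a product with one factor for each slot. If $(u,i)$ is free, comparing its factors before and after pinning it gives

$$w_u\,\mathbf 1_{X(u,i)=y}\;Q_\sigma=\Gamma_u^-(y)\;Q_{\sigma+[(u,i)\mapsto y]}.$$

Both sides vanish if $w_u=0$. Using this for the free slots and (5) for the pinned ones, we get

$$\Gamma_u(y)\,Q_\sigma=\frac1K\sum_{i:\,(u,i)\text{ free}}\Gamma_u^-(y)\,Q_{\sigma+[(u,i)\mapsto y]}+\frac2K\sum_{i:\,\sigma(u,i)=y}\ \sum_{y'\in S_u}g_u(y')\,\Gamma_u^-(y')\,Q_\sigma.\tag{6}$$

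We apply (6) all the way down to the leaves. The resulting terms are indexed by *traces*. A trace is a tree $T$ of gates with root $q$. Each gate $u\in T$ carries an index $i_u\in[K]$, an incoming value $y_u\in S_u$ and an outgoing value $y'_u\in S_u$, subject to two conditions.

1. If $(u,i_u)$ is free in $\sigma$, then $y'_u=y_u$. If it is pinned, then $y_u=\sigma(u,i_u)$ and $y'_u$ is unrestricted.
2. A union gate $u$ has the single child $c(u,y'_u)$, a product gate has both its inputs as children, and a leaf has none. Each child $v$ of $u$ has $y_v=y'_u|_{V_v}$.

The gates of $T$ that contain a given variable of $V_q$ form a path from the root to a leaf, with strictly decreasing indices. Every gate contains a variable, so no gate occurs twice in $T$.

For a trace, let $\tau$ be the set of pinned slots that it uses. Let $\sigma'$ extend $\sigma$ by pinning each free slot $(u,i_u)$ of the trace to $y_u$. Let $G=\prod_{(u,i_u)\in\tau}g_u(y'_u)$, a function of $X$ with values in $[0,1]$.

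▷ **Claim 3.4.** For every $y\in S_q$,

$$\Gamma_q(y)\,Q_\sigma=\sum_{\text{traces with }y_q=y}K^{-|T|}\,2^{|\tau|}\;G\;Q_{\sigma'}.$$

**Proof.** Apply (6) at $q$. In each resulting term, replace $\Gamma_u^-(y'_u)$ by its definition, which is the product of $\Gamma_v(y_v)$ over the children $v$ of $u$. Then apply (6) to one of these factors, and continue. The other factors are carried along unchanged, since (6) holds pointwise in $X$. No gate occurs twice, so the pins added along the way never belong to the gate being expanded. The choices made in the expansion are therefore exactly the traces. ◁

When $\sigma$ is empty, $y$ determines the tree and all its values, and there are $K^{|T|}$ choices of slots. Summing Claim 3.4 over $X$ gives $\mathbb E[\Gamma_q(y)]=1$. Since $\mathbb E[W\cdot\mathbf 1_{Y=y}]=\mathbb E[\Gamma_q(y)]$, Algorithm 3 is a weighted sampler.

For a nonempty pinning, a trace may introduce an arbitrary new value at every pinned slot that it uses. The key point is that a *single* solution encodes all these values. Let the *word* $z$ of a trace be the assignment to $V_q$ formed by its leaves.

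▷ **Claim 3.5.** The word $z$ of a trace lies in $S_q$. The pair $(z,\tau)$ determines the trace, apart from the indices of its free slots. Given any $z\in S_q$ and any set $\tau$ of pinned slots, one can find this partial trace in polynomial time, or decide that none exists.

**Proof.** By induction from the leaves, $z|_{V_u}\in S_u$ for all $u\in T$. At a union gate this holds whichever child was selected.

Next, fix $u\in T$ and a variable $x\in V_u$. Follow the path of $x$ downward from $u$. The value of $x$ is passed on unchanged until the first pinned slot. So let $v$ be the largest gate with a slot in $\tau$ such that $v<u$ and $x\in V_v$. If $v$ exists, then $y'_u(x)$ is the value of $x$ in $\sigma(v,i_v)$. If not, then $y'_u(x)=z(x)$.

This rule computes $y'_u$ from $u$, $z$ and $\tau$, without knowing $T$. Starting from the root, we can therefore recover all the children and all the values. For an arbitrary pair $(z,\tau)$, reject if $\tau$ contains two slots of one gate. Otherwise run this reconstruction. Then check that the trace conditions hold, that the word is $z$, and that every gate with a slot in $\tau$ occurs in $T$. ◁

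**Algorithm 4** Plant$(\sigma,z)$, for $|\sigma|\le km$.

> 1. Continue with probability $\frac12(1+2/K)^{|\sigma|}$, and otherwise fail.
> 2. Put each pinned slot into $\tau$ independently with probability $2/(K+2)$.
> 3. Reconstruct the partial trace of $(z,\tau)$, and fail if there is none.
> 4. For each gate $u\in T$ with no slot in $\tau$, choose $i_u\in[K]$ uniformly. Fail if $(u,i_u)$ is pinned.
> 5. Return $\sigma'$ and the list of factors of $G$.

Step 1 is legitimate, since $(1+2/K)^{km}\le e^{1/2}<2$. All denominators are smooth.

**Proof of Lemma 3.3.** Step 2 selects a given set $\tau$ with probability $(2/K)^{|\tau|}(1+2/K)^{-|\sigma|}$. By Claim 3.5, Plant$(\sigma,z)$ therefore produces each trace with word $z$ with probability exactly $\frac12K^{-|T|}2^{|\tau|}$. Sum Claim 3.4 over $y$ and group the traces by their words. This gives

$$W\cdot Q_\sigma=2\sum_{z\in S_q}\mathbb E_{\mathrm{Plant}(\sigma,z)}\big[G\,Q_{\sigma'}\big],\tag{7}$$

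where a failure contributes zero.

Define $P^q_{z_1\dots z_j}$ by the following procedure. Start from the empty pinning and plant $z_1,\dots,z_j$ in turn, collecting the functions $G_1,\dots,G_j$. Each step pins at most $m$ slots, so the bound $|\sigma|\le km$ holds throughout. Run Algorithm 3 under the final pinning, and output its pair $(Y,W)$ with probability $G_1(X)\cdots G_j(X)$. This takes polynomial time.

For $j<k$, multiply (7) by $G_1\cdots G_j$, average over the first $j$ planting steps, and pass from $X$ to $(Y,W)$. The result is (1) with $\Lambda=2$. ◀

**Proof of Theorem 3.1.** Apply Lemma 3.3 and Theorem 2.5 to the ladder of Claim 3.2, and pass the output through the map of that claim. This is the required generator. Lemma 2.2 gives the time oblivious sampler. ◀

## 4 Hiding the Input and Differential Privacy

With fair coins, making the running time exactly independent of both the input and the output requires exponential time already for DNF [5, Theorem A.4]. We can, however, keep the output exactly hidden and let the input affect the time only by a tiny multiplicative factor. Plain repetition does not achieve this, because two different geometric distributions have an unbounded likelihood ratio [4]. As in [4, 19], we add a random delay.

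▶ **Proposition 4.1.** *Given a public size bound $B$ and an integer $d\ge1$, each distribution in Theorem 3.1 with input size at most $B$ has a time oblivious sampler with expected time $\mathrm{poly}(B,d)$ such that, for any two such inputs $I,I'$ and all $t$,*

$$\mathbb P[\mathcal T(I)=t]\le e^{2^{-d}}\,\mathbb P[\mathcal T(I')=t].$$

**Proof.** Let $\delta=2^{-d-3}$. A *round* runs the generator $d+3$ times, so it contains a success with probability at least $1-\delta$. It also tosses one extra fair coin. Pad each round so that its numbers of bits and steps depend only on $B$ and $d$.

Stop at the end of the first round by which both a success and a head of the extra coin have occurred. Output the first successful sample. It has the required distribution, independently of the number $R$ of rounds.

For all $r\ge1$,

$$2^{-r}(1-\delta)\le\mathbb P[R=r]\le2^{-r}+\delta^{r-1}\mathbf 1_{r\ge2}\le2^{-r}(1+4\delta).$$

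Finally, $(1+4\delta)/(1-\delta)\le e^{6\delta}\le e^{2^{-d}}$. ◀

A mechanism is *time oblivious $\varepsilon$-pure DP* if the pair consisting of its output and its running time is $\varepsilon$-differentially private [5, Definition 3.1]. We consider the exponential mechanism [17] with a rational base, in the spirit of [13].

Let the range be the nonempty set of words of length $\ell$ of a public grammar. Let the score be $f(D,y)=\sum_if_i(D,y_i)$, where the $f_i$ are polynomially bounded nonnegative integers, computable in polynomial time. Suppose that $f$ changes by at most $\Delta$ between neighboring databases. For rational $\gamma>1$, the mechanism that outputs $y$ with probability proportional to $\gamma^{f(D,y)}$ is $\varepsilon$-DP with $\varepsilon=2\Delta\ln\gamma$.

▶ **Corollary 4.2.** *For databases with a public size bound, this mechanism has a fair coin implementation with exactly the same output distribution that is time oblivious $(\varepsilon+2^{-d})$-pure DP. Its expected time is polynomial in $d$ and the public size parameters.*

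**Proof.** Clearing the denominators of $\gamma^{f_i(D,a)}$ gives positive integer weights $\lambda(i,a)$ whose bit lengths have a public polynomial bound. Compute them in padded time and apply Proposition 4.1. The joint law of the output and the time is a product. Between neighboring databases, its two factors change by at most $e^{\varepsilon}$ and $e^{2^{-d}}$ respectively. ◀

## 5 Future Work and Open Problems

The conversion in Section 2 turns a proof that large weights are rare into a way of sampling the executions that have them. We verified its hypothesis for ladders of unions and products. Theorem 2.5 also allows filter gates, which model the cooling steps of an annealing algorithm. Our planting argument does not cover them, because exchanging a subtree may violate a filter.

▶ **Question 1.** *Which importance samplers that alternate cooling steps with Markov chain moves are plantable with polynomial loss?*

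We did not optimize the running time. For a circuit with $m$ gates and $n$ variables, we plant $O(m^2n)$ solutions and keep $O(m^3n)$ slots per gate.

▶ **Question 2.** *Can time oblivious sampling for automata and grammars be made as fast as the best almost uniform sampling, up to logarithmic factors?*

## A Missing Proofs

### A.1 Missing Proofs in Section 2

**Proof of Lemma 2.2.** We use a common multiple of all possible denominators, as in the DNF sampler of [5]. Let $t$ bound the running time of the procedure, and let $B$ bound the prime factors of its denominators. Every denominator is less than $2^t$, and hence divides $J=(B!)^t$. This number has polynomially many bits. The procedure can thus be run from $t$ independent uniform residues modulo $J$.

Draw in advance $t$ integers of $h=\lceil\log_2(2tJ)\rceil$ fair bits each. Fail if any of them is at least $J\lfloor2^h/J\rfloor$, which happens with probability at most $1/2$. Otherwise reduce them modulo $J$ and run the procedure. This multiplies all output probabilities by the same factor, which is at least $1/2$. Taking the first success among polynomially many independent runs gives a generator.

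Given a generator, pad it to a fixed number of bits and steps, and repeat it until it succeeds. The output has distribution $\mathcal D$ and is independent of the number of attempts, whose mean is at most 2.

Conversely, stop a time oblivious sampler after twice the polynomial bound on its expected number of steps. By Markov's inequality it finishes with probability at least $1/2$. By independence, its output conditioned on finishing has distribution $\mathcal D$. ◀

### A.2 Missing Proofs in Section 3

**Proof of Claim 3.2.** We first build a circuit of unions and products whose leaves place one letter at one position.

An automaton can be written as a right-linear grammar. Put a grammar in Chomsky normal form. For each nonterminal $A$ and interval $[i,j]\subseteq[\ell]$, create a gate for the words derived from $A$ that occupy exactly these positions. If $i=j$, it is a union of leaves. Otherwise it is the union, over rules $A\to BC$ and split points $i\le h<j$, of the products of the gates $(B,[i,h])$ and $(C,[h+1,j])$. Remove the empty gates from the bottom up.

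For a DNNF circuit, propagate the constants. Unless the whole circuit is constant, which is a trivial case, every remaining gate mentions a variable and is satisfiable by decomposability. Conjoin each input of a $\vee$ gate with $x\vee\neg x$ for every variable $x$ of that gate which the input does not mention. Do the same at the output for the variables missing there. Now $\vee$ is a union and $\wedge$ is a product.

In both cases, make the fan-in two, and bypass any gate that has only one distinct input.

It remains to encode letters and weights, taking $\lambda=1$ in the uniform case. Give position $i$ its own nonempty block of Boolean variables, long enough to contain disjoint integer intervals of sizes $\lambda(i,a)$, one for each letter $a$. An interval of $h$-bit integers is a union of at most $2h$ subcubes, so it has a small circuit of unions and products. Replace the leaf for letter $a$ at position $i$ by the circuit for its interval.

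Map each block back to its letter. A word $y\in S$ has exactly $\prod_i\lambda(i,y_i)$ preimages in $S_m$, and no other word has any. ◁
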